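# Low-Order Functional Observers with Linear Error Dynamics and an Arbitrary Output Map for Analytic Systems

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kravaris and Venkateswaran asked when a function of the state can be recovered from the measurements and a low-order filter with linear dynamics, and answered for two special forms of the output map. Here the output map is arbitrary. The system is real analytic near an equilibrium in the Poincaré domain, and the observer is regular, meaning that its states and the measurements are independent at the equilibrium. For a given filter with non-resonant eigenvalues, existence of the observer is shown to be equivalent to explicit rank conditions on Lie derivatives. A finite criterion is also given for resonant eigenvalues. For polynomial systems with algebraic coefficients and polynomial output injection of bounded degree, the lowest order of a stable regular observer is therefore computable. Further spectral assumptions yield a design formula. A version of the criterion holds for sufficiently fast filters on bounded backward invariant domains.

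## 1. INTRODUCTION

In monitoring and inferential control, the quantity of interest is often a reaction rate or a product property rather than the whole state. A functional observer estimates such a quantity with as few states as possible. The linear theory began with Luenberger [1]. Existence conditions were given in [2], and the orders that allow arbitrary pole assignment were recently characterized in [3].

For nonlinear systems, the state can be reconstructed from a filter with linear dynamics followed by a nonlinear map [4–6]. A function of the state can be reconstructed in the same way under a weaker distinguishability assumption, if the filter is large enough [7]. The low-order problem was formulated in [8, 9]. The filter determines a transformation through a partial differential equation, and the question is whether the functional can be expressed through this transformation and the measurements.

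The main results of Kravaris and Venkateswaran [9, Propositions 2 and 2′] answer this question for a scalar estimate given by $\hat z=C\hat\xi+Dy$ or by $\mathcal G(\hat z,y)=C\hat\xi$. In both forms, the estimate uses a single linear combination of the filter states. Later work extended the approach to discrete time [10] and to disturbance decoupling [11]. The observers of [12] apply more widely, but they are in input-output form and in general involve derivatives of the measurements.

The present work removes the restriction on the output map. We consider systems

$$\frac{dx}{dt}=F(x),\qquad y=H(x),\qquad z=q(x)\tag{1.1}$$

where:

- $x\in\mathbb R^n$ is the state,
- $y\in\mathbb R^p$ is measured,
- $z\in\mathbb R^r$ is to be estimated,

and $F,H,q$ are real analytic. Near an equilibrium in the Poincaré domain, we give necessary and sufficient conditions for a given filter to support a regular observer. They do not require solving the partial differential equation. The enlargement of the class matters: in Example 1 two states suffice, whereas neither form of [9] is available at any order with smooth maps.

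For polynomial data and injection of bounded degree, the conditions lead to an algorithm for the lowest order. This does not follow from general principles, since solvability of partial differential equations in power series at a given point is undecidable [13].

Two limitations should be noted. The criteria of [9] need only smoothness, whereas our sufficiency proofs use analyticity and an assumption on the dynamics. Also, as in [9, Proposition 2′], an unrestricted nonlinear injection remains a function to be chosen.

Several tools are borrowed. Rank tests on finitely many Lie derivatives are classical for observability [14] and for invariant varieties [15]. Exterior powers are a standard way to make conditions on subspaces linear [16]. Lemma 3(ii) is a module version of the fact that an invariant ideal is also invariant under the semisimple part of a vector field [17].

Section 2 will state the problem, and Section 3 will associate linear algebraic equations with it. Section 4 will prove the main conditions, and Section 5 will derive the algorithm. Section 6 will give a design formula and a restriction on the eigenvalues. Section 7 will treat backward invariant domains.

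## 2. DEFINITION OF THE PROBLEM FOR AN ARBITRARY OUTPUT MAP

Until Section 7, we work near $x=0$, with $F(0)=0$ and $H(0)=0$. A *filter* of order $\nu\ge1$ is a pair $(A,\mathcal B)$, where $A$ is a real $\nu\times\nu$ matrix and $\mathcal B$ is an analytic map with $\mathcal B(0)=0$. The observer is

$$\frac{d\hat\xi}{dt}=A\hat\xi+\mathcal B(y),\qquad \hat z=\omega(\hat\xi,y).\tag{2.1}$$

We write $L_F$ for the Lie derivative, and $F_0,H_0,B_0,T_0$ for the Jacobians at the origin of $F,H,\mathcal B,T$.

**Definition 1:** *The filter is **feasible** if there are smooth maps $T$ and $\omega$, with $T(0)=0$, such that near the origin*

$$L_FT=AT+\mathcal B(H),\tag{2.2}$$

$$q=\omega(T,H),\tag{2.3}$$

$$\operatorname{rank}\begin{bmatrix}T_0\\H_0\end{bmatrix}=\nu+p.\tag{2.4}$$

*System (2.1) is then a **regular functional observer**.*

Conditions (2.2) and (2.3) are those of [9]. Condition (2.4) is the non-redundancy requirement of the linear theory [3], and it gives $\nu\le n-p$. The error $\hat\xi-T(x)$ obeys the linear equation with matrix $A$. We call the observer *stable* if $A$ is Hurwitz.

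Put $dH=dH_1\wedge\dots\wedge dH_p$ and $dT=dT_1\wedge\dots\wedge dT_\nu$. Under (2.4), the components of $T$ and $H$ are part of a coordinate system. Hence a map $\omega$ satisfying (2.3) exists if and only if

$$dq_j\wedge dH\wedge dT=0,\qquad j=1,\dots,r.\tag{2.5}$$

In general, $T$ is available only as an infinite series, so (2.5) consists of infinitely many conditions.

Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $F_0$ and $\lambda_1,\dots,\lambda_\nu$ those of $A$. For $I\subseteq\{1,\dots,\nu\}$, set

$$\lambda_I=\sum_{i\in I}\lambda_i,\qquad \Gamma=\mathbb Z\kappa_1+\dots+\mathbb Z\kappa_n.$$

We call $A$ *non-resonant* if $\lambda_I\notin\Gamma$ for every nonempty $I$. This holds for almost every $A$. Let $\ell(A)$ be the supremum of $|m|$ over all $m\in\mathbb N^n$ such that $m\cdot\kappa=\lambda_I$ for some nonempty $I$. If there is no such $m$, put $\ell(A)=0$.

The origin is in the *Poincaré domain* if $0$ is outside the convex hull of the $\kappa_i$, as assumed in [4] and [9, Proposition 1′]. Since $F$ is real, this means that the numbers $\operatorname{Re}\kappa_i$ are all negative or all positive. With $a=\min_i|\operatorname{Re}\kappa_i|$, we then have

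$$|m\cdot\kappa|\ge a|m|,\qquad \ell(A)\le a^{-1}\sum_i|\lambda_i|.\tag{2.6}$$

We need the following standard variant of Lyapunov's auxiliary theorem.

**Lemma 1:** *(i) Let $\ell\ge\ell(A)$, and let $P$ be a polynomial map with $P(0)=0$ that satisfies (2.2) up to $O(|x|^{\ell+1})$. Then (2.2) has a unique formal solution $T=P+O(|x|^{\ell+1})$. In particular, for non-resonant $A$ there is a unique formal solution with $T(0)=0$.*

*(ii) In the Poincaré domain, every formal solution with $T(0)=0$ converges.*

**Proof:** (i) The terms of degree $k$ are found by inverting an operator with eigenvalues $m\cdot\kappa-\lambda_i$, $|m|=k$. These are nonzero for $k>\ell$.

(ii) Changing the signs of $F,A,\mathcal B$ if necessary, assume $\operatorname{Re}\kappa_i<0$. On a complex neighborhood of $0$, the flow of $F$ satisfies $|\phi_t(x)|\le Ce^{-at/2}|x|$ for $t\ge0$. Truncate the formal solution at a degree $d\ge\ell(A)$ with $(d+1)a/2>\|A\|$. Call the result $P$, and put $R=L_FP-AP-\mathcal B(H)$. The integral

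$$U(x)=\int_0^\infty e^{-At}R(\phi_t(x))\,dt$$

converges uniformly, is $O(|x|^{d+1})$, and satisfies $L_FU=AU-R$. Thus $P+U$ is an analytic solution. By (i), its Taylor series is the given one. □

## 3. LINEAR ALGEBRAIC EQUATIONS ASSOCIATED WITH A FILTER

The series connection of the system and the filter has the vector field

$$G(x,\xi)=\big(F(x),\;A\xi+\mathcal B(H(x))\big).$$

By a *form* we mean a differential form in $dx_i,d\xi_i$ whose coefficients depend only on $x$. The Lie derivative $L_G$ preserves this class. Put

$$d\xi=d\xi_1\wedge\dots\wedge d\xi_\nu,\qquad \Sigma_j=dq_j\wedge dH\wedge d\xi,\qquad N=\binom{n+\nu}{\nu}.$$

Consider the following equations for an unknown $\nu$-form $\Omega$:

$$\boxed{\,(L_G^k\Sigma_j)\wedge\Omega=0,\qquad j=1,\dots,r,\quad k=0,\dots,N-1.\,}\tag{3.1}$$

No derivative of $\Omega$ occurs. At each $x$, these are linear algebraic equations for the $N$ coefficients of $\Omega$, and they are obtained from the data by differentiation alone.

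The coefficient of $d\xi$ in $\Omega$ is its *leading coefficient*, and $\Omega$ is *monic* if that coefficient is $1$. Write the matrix of (3.1) as $[\,M_0(x)\;\;M_1(x)\,]$, where the column $M_0$ multiplies the leading coefficient. A monic solution exists at $x$ exactly when $M_0(x)$ is in the range of $M_1(x)$.

For illustration, let $\nu=r=1$, $\Omega=d\xi-\theta$ and $\sigma=dq\wedge dH$. The equations with $k\le2$ are equivalent to

$$\sigma\wedge\theta=0,\qquad L_F\sigma\wedge\theta=0,\qquad L_F^2\sigma\wedge\theta+L_F\sigma\wedge d(\mathcal B\circ H)=0.$$

For any map $T$, define

$$e_i=d\xi_i-dT_i,\qquad \Omega_T=e_1\wedge\dots\wedge e_\nu.$$

The form $\Omega_T$ is monic, and (2.5) is equivalent to $\Sigma_j\wedge\Omega_T=0$ for all $j$. If $T$ solves (2.2), then $L_G(\xi-T)=A(\xi-T)$. Therefore

$$\nabla\Omega_T=0,\qquad\text{where }\nabla=L_G-\operatorname{tr}A.\tag{3.2}$$

**Lemma 2:** *(i) If a formal series or a $C^1$ map $T$ satisfies (2.2) and (2.5), then $\Omega_T$ solves (3.1).*

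*(ii) Let $K$ be the field of fractions of the formal series, of the analytic germs, or of the analytic functions on a connected open set. The solution space of (3.1) over $K$ is invariant under $\nabla$. The equations with $k\ge N$ are $K$-linear combinations of those with $k<N$.*

**Proof:** (i) In the formal case, differentiate $\Sigma_j\wedge\Omega_T=0$ and use (3.2). In the $C^1$ case, the flow $\psi_t$ of $G$ satisfies $\psi_t^*\Omega_T=\det(e^{At})\Omega_T$. Hence $(\psi_t^*\Sigma_j)\wedge\Omega_T=0$, and we differentiate in $t$.

(ii) Let $S_k$ be the solution space of the equations of orders less than $k$, with $S_0=K^N$. For $k\ge1$, the Leibniz rule gives

$$S_{k+1}=\{\Omega\in S_k:\nabla\Omega\in S_k\}.$$

If $S_{k+1}=S_k$, then $S_k$ is invariant and all later spaces equal it. This also holds for $k=0$. The dimension can drop at most $N$ times, so the chain is constant from $S_N$ on. □

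To prove a converse of (i), we study the eigenvalues of $\nabla$. Let $\mathcal R=\mathbb C[[x]]$, with maximal ideal $\mathfrak m$. Let $\mathcal E$ be the module of $\nu$-forms with coefficients in $\mathcal R$. Let $\mathcal E_0$ consist of the forms with leading coefficient zero, and $\mathcal S$ of the solutions of (3.1). Both submodules are invariant under $\nabla$. The *spectrum* of an invariant direct summand $\mathcal E'$ is the set of all eigenvalues of $\nabla$ on the finite-dimensional spaces $\mathcal E'/\mathfrak m^k\mathcal E'$.

**Lemma 3:** *(i) Every eigenvalue of $\nabla$ on $\mathfrak m^k\mathcal E_0/\mathfrak m^{k+1}\mathcal E_0$ has the form $m\cdot\kappa-\lambda_I$, with $I$ nonempty, $m\in\mathbb N^n$ and $|m|=k+|I|$.*

*(ii) Suppose $\mathcal E=\mathcal E'\oplus\mathcal E''$, where the summands are invariant submodules with disjoint spectra. Then both components of any element of $\mathcal S$ belong to $\mathcal S$.*

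**Proof:** (i) The induced operator depends only on the linear part of $G$, which is block triangular with diagonal blocks $F_0$ and $A$. Triangularize these blocks. The operator is then triangular in the suitably ordered basis

$$x^{m'}dx_J\wedge d\xi_{I^c},\qquad |m'|=k,\quad |J|=|I|\ge1.$$

Its diagonal entries are $m'\cdot\kappa+\sum_{j\in J}\kappa_j-\lambda_I$.

(ii) Let $\Omega=\Omega'+\Omega''\in\mathcal S$, and fix $k$. On $\mathcal E/\mathfrak m^k\mathcal E$, the projection onto the first summand is a polynomial $\pi(\nabla)$, because the spectra are disjoint. Thus $\Omega'$ agrees with the solution $\pi(\nabla)\Omega$ modulo $\mathfrak m^k\mathcal E$. It satisfies (3.1) modulo $\mathfrak m^k$ for every $k$, and hence exactly. □

## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR EXISTENCE OF THE FUNCTIONAL OBSERVER

The rank of an analytic matrix will mean its largest rank near the origin. This equals its rank over the field of fractions. We can now state the main result.

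**Proposition 1:** *Let the origin be in the Poincaré domain and let $A$ be non-resonant. Let $T_0$ be the unique solution of $T_0F_0=AT_0+B_0H_0$. The filter $(A,\mathcal B)$ is feasible if and only if (2.4) holds and*

$$\operatorname{rank}\,[\,M_0\;\;M_1\,]=\operatorname{rank}M_1.\tag{4.1}$$

*In that case, $T$ and $\omega$ can be chosen analytic.*

**Proof:** i) *Necessity.* Linearizing (2.2) shows that the Jacobian of $T$ is the stated matrix $T_0$, so (2.4) holds. By Lemma 2(i), equations (3.1) have a monic solution at every point near $0$. This gives (4.1).

ii) *Sufficiency.* Let $T$ be the formal solution of (2.2) with $T(0)=0$. By (4.1), after clearing denominators, there is $\Omega\in\mathcal S$ with leading coefficient $f\ne0$. Consider the decomposition

$$\mathcal E=\mathcal R\,\Omega_T\oplus\mathcal E_0.$$

By (3.2), $\nabla(g\Omega_T)=(L_Fg)\Omega_T$. The first summand is therefore invariant, with spectrum contained in $\Gamma$. By Lemma 3(i) and non-resonance, the spectrum of $\mathcal E_0$ is disjoint from $\Gamma$.

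Lemma 3(ii) now gives $f\Omega_T\in\mathcal S$. Since $\mathcal R$ has no zero divisors, $\Sigma_j\wedge\Omega_T=0$, which is (2.5). The series $T$ converges by Lemma 1(ii), and (2.4) provides an analytic $\omega$. □

The solution $\Omega$ need not be closed, invariant, or a product of one-forms. Any monic solution certifies that the observer exists.

*Remark 1.* Let $p=1$ and $\mathcal B(y)=By$, with $A$ non-resonant. Then (2.4) forces $(A,B)$ to be controllable, since a left eigenvector of $A$ that annihilates $B$ also annihilates $T_0$. The pair may be taken in companion form. As in [9], the test then depends only on the prescribed characteristic polynomial.

*Remark 2.* Filters that violate (2.4) can also be tested. The proof applies with $\Sigma_j$ replaced by any wedge product of some of the $d\xi_i,dH_i,dq_i$. The corresponding rank equality holds exactly when that product vanishes after substituting $dT_i$ for $d\xi_i$. Under the assumptions of Proposition 1, finitely many such tests therefore give the generic ranks of $(T,H)$ and $(T,H,q)$. These ranks agree exactly when $\omega$ exists locally near generic points.

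*Example 1: two states suffice, while the special output maps fail at every order.* For $n\ge4$, consider

$$\begin{gathered}\dot x_1=-x_1+x_3,\qquad \dot x_2=-2x_2+x_3,\qquad \dot x_i=x_{i+1}\ \ (3\le i<n),\qquad \dot x_n=f(x),\\ y=x_3,\qquad z=x_1e^{x_2},\end{gathered}$$

with $f$ linear. Let $v$ be the last coordinate vector. The pair $(F_0,v)$ is controllable, so we can choose $f$ to give $\kappa_i=-i\sqrt2$, $i=1,\dots,n$. Then

$$\frac{d\hat\xi_1}{dt}=-\hat\xi_1+y,\qquad \frac{d\hat\xi_2}{dt}=-2\hat\xi_2+y,\qquad \hat z=\hat\xi_1e^{\hat\xi_2}$$

is a stable regular observer with a non-resonant filter. Proposition 1 detects it in any analytic coordinates.

Suppose there were an observer of some order with output $\mathcal G(\hat z,y)=C\hat\xi$, where $\mathcal B$ and $\mathcal G$ are smooth and $\mathcal G$ is invertible in its first argument. This includes linear output maps. Put $g=\mathcal G(q,H)$.

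Let $\mathcal P$ be the space of germs that are polynomials in the variables other than $x_3$, with coefficients smooth in $x_3$. It is invariant under $L_F$ and under partial derivatives. By [9, (7.1)–(7.2)], $\alpha(L_F)g$ is a sum of iterated Lie derivatives of smooth functions of $y$, where $\alpha$ is the characteristic polynomial of the filter. Hence $\alpha(L_F)g\in\mathcal P$.

Work modulo $\mathcal P$. The space $U=\mathbb R[L_F]g$ has finite dimension $d$. Put $v(t)=e^{-F_0t}v$. Since $\partial_vL_F=L_F\partial_v+\partial_{F_0v}$, the element

$$w(t)=\partial_{v(t)}e^{tL_F}g$$

solves $\dot w=L_Fw$ in the finite-dimensional invariant space $\sum_i\partial_{x_i}U$. As $w(0)=0$, it vanishes identically.

For generic $t_1,\dots,t_d$, the elements $e^{t_iL_F}g$ span $U$. Hence $\partial_{v(t_1)}\cdots\partial_{v(t_d)}$ annihilates $U$, and by continuity this holds for all $t_i$. The vectors $v(t)$ span $\mathbb R^n$, so every derivative of $g$ of order $d$ lies in $\mathcal P$.

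It follows that $\mathcal G(x_1e^{x_2},0)$ is a polynomial near $0$. Setting $x_2=0$ shows that $\mathcal G(s,0)=\sum_kc_ks^k$ is a polynomial near $0$. But $\sum_kc_kx_1^ke^{kx_2}$ is a polynomial only if it is constant. This contradicts invertibility.

*Example 2: non-resonance cannot be dropped from Proposition 1.* Let

$$\dot x_1=x_2,\qquad \dot x_2=-2x_1-3x_2,\qquad \dot x_3=-3x_3+\tfrac12x_2^2-x_1^2,\qquad y=x_1,\quad z=x_3.$$

Take $A=-3$ and $\mathcal B=0$. The function $x_3-\frac12x_1x_2$ satisfies (2.2) and (2.4). The form $\theta=dx_3-x_2dx_1$ satisfies $L_F\theta=-3\theta$ and $dq\wedge dH\wedge\theta=0$. Hence $d\xi-\theta$ solves (3.1).

Nevertheless, no first-order filter is feasible. The identity $x_3=\omega(T,x_1)$ forces $T=T(x_1,x_3)$ with $\partial T/\partial x_3\ne0$. Then $L_FT$ has a nonzero term in $x_2^2$, while the right side of (2.2) does not depend on $x_2$.

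Resonant eigenvalues occur in applications, including the reactor example of [9]. They are covered by matching finitely many Taylor coefficients.

**Proposition 1′:** *Let the origin be in the Poincaré domain, let $A$ be arbitrary, and let $\ell\ge\max(1,\ell(A))$. The filter is feasible if and only if the following condition holds.*

*$(C_\ell)$ There is a real polynomial map $P$ of degree at most $\ell$, with $P(0)=0$, such that:*

*(a) $L_FP-AP-\mathcal B(H)=O(|x|^{\ell+1})$;*

*(b) the Jacobian of $(P,H)$ at $0$ has rank $\nu+p$;*

*(c) equations (3.1) have an analytic solution $\Omega=\Omega_P+O(|x|^\ell)$.*

*A feasible filter satisfies $(C_\ell)$ for every $\ell\ge1$, and its maps $T,\omega$ can be chosen analytic.*

**Proof:** i) *Necessity.* The Taylor series of $T$ satisfies (2.2), (2.4) and (2.5), and converges by Lemma 1(ii). We may therefore assume that $T$ is analytic. For any $\ell\ge1$, take its Taylor polynomial as $P$, and take $\Omega=\Omega_T$.

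ii) *Sufficiency.* By Lemma 1, there is an analytic solution $T=P+O(|x|^{\ell+1})$ of (2.2). It satisfies (2.4). Divide $\Omega$ by its leading coefficient, which is $1+O(|x|^\ell)$. Then

$$\Omega_T=\Omega+\eta,\qquad \Omega\in\mathcal S,\quad \eta\in\mathfrak m^\ell\mathcal E_0.$$

Fix $k>\ell$, and let $\chi$ be the characteristic polynomial of $\nabla$ on $\mathfrak m^\ell\mathcal E_0/\mathfrak m^k\mathcal E_0$. By Lemma 3(i), its roots have the form $m\cdot\kappa-\lambda_I$ with $|m|>\ell\ge\ell(A)$. Hence $\chi(0)\ne0$. Applying $\chi(\nabla)$ and using (3.2), we obtain

$$\chi(0)\,\Omega_T=\chi(\nabla)\Omega+\chi(\nabla)\eta\in\mathcal S+\mathfrak m^k\mathcal E_0.$$

Thus $\Sigma_j\wedge\Omega_T$ vanishes to every order at $0$. It is analytic, so (2.5) holds. □

## 5. LOWEST-ORDER FUNCTIONAL OBSERVERS FOR POLYNOMIAL SYSTEMS

We now let the filter be unknown. The difficulty is that $\ell(A)$ can be unbounded on the set of Hurwitz matrices.

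We use three classical facts.

- The polynomial solutions of a homogeneous linear system over $\mathbb R[x]$ are generated by solutions of degree at most $D$. The bound $D$ is computable from $n$, the size of the system and the degrees of its entries [18].
- The same solutions generate all analytic solution germs, because the ring of analytic germs is flat over $\mathbb R[x]$.
- Quantifiers can be eliminated effectively over the reals, and each semialgebraic set is a finite union of connected analytic manifolds [19].

**Proposition 2:** *Let $F,H,q$ be polynomials with real algebraic coefficients, with the origin in the Poincaré domain. Let $\nu,\delta\ge1$. Let $\mathcal A$ be a semialgebraic set of monic polynomials of degree $\nu$, defined with algebraic coefficients. There is an algorithm that decides whether some feasible filter has its characteristic polynomial in $\mathcal A$ and a polynomial injection of degree at most $\delta$. If so, the algorithm returns such a filter.*

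**Proof:** Since $\ell(A)$ depends only on the characteristic polynomial $\alpha$, we also write it as $\ell(\alpha)$. Let $\mathcal A_\ell$ be the set of $\alpha\in\mathcal A$ for which some filter with injection of degree at most $\delta$ satisfies $(C_\ell)$. Truncating $P$ shows that $\mathcal A_{\ell+1}\subseteq\mathcal A_\ell$.

i) *The sets $\mathcal A_\ell$ are computable.* The entries of (3.1) are polynomials in $x$ and in the coefficients of the filter. One bound $D$ therefore serves for all filters. Express the solution in (c) through polynomial generators, and truncate the analytic multipliers at degree $\ell$. This gives a polynomial solution of degree at most $D+\ell$ that still satisfies (c).

Thus $(C_\ell)$ is a finite system of polynomial equations and inequalities in the coefficients of $A,\mathcal B,P,\Omega$. Quantifier elimination computes $\mathcal A_\ell$ as a semialgebraic set.

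ii) *The algorithm.* For $\ell=1,2,\dots$, perform two tests.

- If $\mathcal A_\ell$ is empty, answer no.
- If $\mathcal A_\ell$ contains a polynomial whose roots satisfy $\sum_i|\lambda_i|\le a\ell$, answer yes and return a corresponding filter.

Both answers are correct by Proposition 1′ and (2.6). If a feasible filter exists, the second test eventually succeeds.

iii) *Termination.* It remains to show that a feasible filter exists whenever all the $\mathcal A_\ell$ are nonempty. Their Zariski closures in $\mathbb R^\nu$ decrease, so they equal a fixed nonempty set $Z$ for $\ell\ge\ell_0$. Choose an irreducible component $Z'$ of $Z$, a point $\alpha'\in Z'$, and an integer $\ell\ge\max(\ell_0,\ell(\alpha'))$.

The set $\mathcal A_\ell\cap Z'$ is semialgebraic and Zariski dense in $Z'$. By irreducibility, it contains a connected analytic manifold $Y$ that is Zariski dense in $Z'$. For $m\in\mathbb N^n$, put

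$$\rho_m(\alpha)=\prod_{I\ne\emptyset}(\lambda_I-m\cdot\kappa).$$

This is symmetric in the roots, so it is a polynomial in the coefficients of $\alpha$. For $|m|>\ell$, it does not vanish at $\alpha'$. It is therefore not identically zero on $Y$, and its zero set is nowhere dense there.

By Baire's theorem, some $\alpha\in Y$ avoids all these zero sets. Then $\alpha\in\mathcal A_\ell$ and $\ell(\alpha)\le\ell$. Proposition 1′ gives a feasible filter. □

Taking $\mathcal A$ to be the Hurwitz polynomials and $\nu=1,\dots,n-p$ gives the following.

**Corollary:** *For the systems of Proposition 2, one can compute the lowest order of a stable regular functional observer with linear injection and arbitrary smooth output map, or determine that none exists.*

*Remark 3.* Removing the bound on the injection would require deciding Poincaré's center problem. Let $X$ be a planar polynomial vector field that vanishes at $0$ and has a rotation as its linear part. With $y\in\mathbb R^2$ measured, consider

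$$\dot y=-y+wX(y),\qquad \dot w=-w,\qquad \dot z=-z+w\operatorname{div}X(y).$$

A first-order observer for $z$ has an analytic $T=T(z,y)$ with $T_z(0)\ne0$. Setting $w=0$ in (2.2) and differentiating in $z$ shows that $A=-1$ and that $T_z$ is constant. After scaling, $T=z-u(y)$, and a suitable $\mathcal B$ exists exactly when $L_Xu=\operatorname{div}X$. This says that $e^{-u}$ is an integrating factor of $X$. By Reeb's criterion [20], a nonvanishing analytic integrating factor exists exactly when $0$ is a center.

## 6. A DESIGN FORMULA AND A RESTRICTION ON THE EIGENVALUES

Under two further assumptions, equations (3.1) also determine the transformation.

**(S1)** The $2^\nu$ sums $\lambda_I$, including $\lambda_\emptyset=0$, are pairwise distinct modulo $\Gamma$.

**(S2)** Condition (2.4) holds, and the complex span $V$ of the rows of $T_0$ and $H_0$ contains no left eigenvector of $F_0$.

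By (S1), $A$ is non-resonant and diagonalizable. We use complex coordinates in which $A$ is diagonal.

Assumption (S2) reduces to (2.4) when $p=1$, the pair $(H_0,F_0)$ is observable and $\nu<n-1$. Indeed, each vector in $V$ then has the form $H_0g(F_0)\alpha(F_0)^{-1}$ with $\deg g\le\nu$. If it were an eigenvector, a nonzero polynomial in $F_0$ of degree at most $\nu+1<n$ would annihilate $H_0$, contrary to observability.

The proof of Proposition 1 used the Poincaré domain only for convergence. At any equilibrium, (S1), (S2) and (4.1) therefore give formal series $T,\omega$ satisfying (2.2) and (2.3). Call the index $i$ *active* if $\partial\omega/\partial\xi_i$ is not the zero series.

**Proposition 3:** *Assume (S1), (S2) and (4.1), with no assumption on the position of the $\kappa_i$. Take any monic meromorphic solution of (3.1), and write it as*

$$\Omega=d\xi-\sum_i d\xi_1\wedge\dots\wedge\theta_i\wedge\dots\wedge d\xi_\nu+(\text{terms with at least two factors }dx),$$

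*where $\theta_i$ is a one-form in $dx$ placed in position $i$. For every active $i$,*

$$T_i=\frac{\theta_i(F)-\mathcal B_i(H)}{\lambda_i}.\tag{6.1}$$

*These series converge, and the active components form an analytic regular functional observer. If $F,H,q,\mathcal B$ are rational, so are these $T_i$.*

**Proof:** Let $\mathcal E_I$ consist of the forms $\eta\wedge e_{I^c}$, where $\eta$ is an $|I|$-form in $dx$ and $e_{I^c}=\bigwedge_{k\notin I}e_k$. Then $\mathcal E=\bigoplus_I\mathcal E_I$, and

$$\nabla(\eta\wedge e_{I^c})=\big((L_F-\lambda_I)\eta\big)\wedge e_{I^c}.$$

The spectrum of $\mathcal E_I$ lies in $\Gamma-\lambda_I$. By (S1) and Lemma 3(ii), each component of a solution is a solution.

Fix an active $i$, and let $U$ be the space of formal one-forms $\eta$ in $dx$ with $\eta\wedge e_{\{i\}^c}\in\mathcal S$. It is invariant under $L_F$. If $f$ is a common denominator for $\Omega$, the $\mathcal E_{\{i\}}$ component of $f\Omega$ shows that $f(dT_i-\theta_i)\in U$. We claim that $U=0$.

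For $\eta\in U$, the equations (3.1) with $k=0$ give

$$\frac{\partial\omega_j}{\partial\xi_i}(T,H)\;dH\wedge dT\wedge\eta=0.$$

Since $i$ is active, $dH\wedge dT\wedge\eta=0$.

Suppose $U\ne0$, and let $d$ be the least order of vanishing of its nonzero elements. Regard their homogeneous parts $\eta_d$ as row-valued polynomials, and let $V'\ne0$ be the span of all their values. The lowest-order part of the last identity gives $V'\subseteq V$. The part of degree $d$ of $L_F\eta$ is

$$D\eta_d(x)[F_0x]+\eta_d(x)F_0.$$

Both this sum and its first term take values in $V'$. Hence $V'F_0\subseteq V'$, so $V$ contains a left eigenvector of $F_0$. This contradicts (S2).

Thus $dT_i=\theta_i$, and (2.2) gives (6.1). A formal series that is a quotient of convergent series is convergent, by faithful flatness of the completion. The active coordinates are closed under conjugation, and $\omega$ does not depend on the others. They therefore define a real analytic observer. Rationality follows by choosing $\Omega$ through Cramer's rule. □

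For state observers, almost all eigenvalues can be assigned [4]. Formula (6.1) implies that the present observers behave very differently.

**Proposition 4:** *Let the origin be in the Poincaré domain. Suppose that the functions $L_F^kH_j$, $k\ge0$, $1\le j\le p$, are linearly independent over $\mathbb R$. Then a single finite subset of $\mathbb C$ contains the active eigenvalues of all feasible filters with linear injection that satisfy (S1) and (S2).*

**Proof:** Write $L=L_F$. It suffices to fix $\nu\le n-p$. Suppose that infinitely many active eigenvalues occur.

i) *A solution that is rational in the eigenvalue.* The minors of (3.1) are polynomials in the $\lambda_i$ and the injection gains, with fixed analytic germs as coefficients. By Cramer's rule and (6.1), each active $T_i$ equals $g/h$, with $g,h$ in one fixed finite-dimensional space $W$ of germs. Its gain row $b$ is nonzero, since otherwise $T_i=0$. Hence, for infinitely many $s\in\mathbb C$,

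$$hLg-gLh-sgh=h^2\,bH$$

has a solution with $g,h\in W$, $h\ne0$ and $b\in\mathbb C^p\setminus\{0\}$.

This is a finite system of polynomial equations and inequations. By quantifier elimination for algebraically closed fields, it is also solvable when $s$ is an indeterminate, with coefficients in a finite extension $k'$ of $\mathbb C(s)$.

Let $K$ be the field of complex meromorphic germs. Since $\mathbb C$ is algebraically closed, $K\otimes_{\mathbb C}k'$ is a domain, with field of fractions $K(s)\otimes_{\mathbb C(s)}k'$. Expand $g/h$ and $b$ in a basis of $k'$ over $\mathbb C(s)$, select a coordinate in which $b\ne0$, and clear the denominators of $b$. This gives

$$(L-s)u=b(s)H,\qquad u\in K(s),\quad 0\ne b\in\mathbb C[s]^p.$$

Adding the polynomial $\frac{b(L)-b(s)}{L-s}H$ to $u$, we obtain $(L-s)u=f$, where $f=b(L)H$.

ii) *A recurrence.* At $s=\infty$, the expansion of $u$ must be $-\sum_{k\ge0}s^{-k-1}L^kf$. Since $u$ is rational in $s$, there are analytic germs $h_0,\dots,h_d$, not all zero, with

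$$\sum_{i=0}^dh_iL^{k+i}f=0\qquad\text{for all }k\ge0.$$

Thus $\sum_ih_iL^i$ annihilates the space $U=\mathbb C[L]f$.

iii) *The space $U$ is finite-dimensional.* Let $c$ be the least order of vanishing of the $h_i$, and let $h_i^{(c)}$ be their parts of degree $c$. Suppose $U$ has an element of order exactly $k$. The parts of degree $k$ of $U\cap\mathfrak m^k$ form a nonzero space that is invariant under the linear part of $L$. This space contains an eigenvector, with eigenvalue $\mu=m\cdot\kappa$, $|m|=k$.

For a corresponding element of $U$, the terms of degree $c+k$ in the recurrence give $\sum_ih_i^{(c)}\mu^i=0$. Only finitely many $\mu$ satisfy this equation. By (2.6), $k$ is bounded. Hence $U\cap\mathfrak m^k=0$ for large $k$, and $\dim U<\infty$.

It follows that $\chi(L)b(L)H=0$ for some nonzero polynomial $\chi$. The real or imaginary part of this relation contradicts the assumed independence. □

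The independence assumption is needed. For linear systems it fails, and Luenberger's observers have freely assignable eigenvalues [1].

## 7. SOLVABILITY ON A BACKWARD INVARIANT DOMAIN

The same equations give a non-local criterion that does not require an equilibrium. Let $X$ be a bounded connected open set with $\phi_{-t}(X)\subseteq X$ for $t\ge0$. Let $F,H,q$ and $\mathcal B\circ H$ be analytic near its closure. Assume that, for $t\ge0$ and $x\in X$,

$$\|e^{At}\|\le Ce^{-\gamma t},\qquad \|D\phi_{-t}(x)\|\le Ce^{\beta t},\qquad \gamma>\beta\ge0.\tag{7.1}$$

The bounded solution of (2.2) is given by the formula used in [6]:

$$T(x)=\int_0^\infty e^{At}\,\mathcal B\big(H(\phi_{-t}(x))\big)\,dt.$$

By (7.1), it is $C^1$ with bounded derivative.

**Proposition 5:** *Under these assumptions, $T$ satisfies (2.5) on $X$ if and only if (3.1) has a bounded continuous monic solution on $X$. If $(T,H)$ is a submersion with connected fibers, this is equivalent to $q=\omega(T,H)$ on $X$ for some $C^1$ map $\omega$.*

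**Proof:** i) *Necessity.* Take $\Omega_T$ and apply Lemma 2(i).

ii) *Sufficiency.* Let $\Omega$ be such a solution. By Lemma 2(ii), each equation of order $k\ge N$ holds on a dense open set, and hence everywhere by continuity.

Fix $x\in X$ and $t>0$. At the point $\phi_{-t}(x)$, the function $s\mapsto(\psi_s^*\Sigma_j)\wedge\Omega$ is analytic on $[0,t]$, and all its derivatives vanish at $s=0$. It therefore vanishes at $s=t$. Pulling back by $\psi_{-t}$ gives

$$\Sigma_j\wedge\det(e^{At})\,\psi_{-t}^*\Omega=0\quad\text{at }x.\tag{7.2}$$

Write $\Omega=\Omega_T+\sum_{k\ge1}\Omega_k$, where $\Omega_k$ has $k$ factors $dx_i$ and $\nu-k$ factors $e_i$. All coefficients are bounded. The pullback multiplies the column $(dx_i)$ by $D\phi_{-t}$ and the column $(e_i)$ by $e^{-At}$.

By Jacobi's identity, $\det(e^{At})$ times a minor of $e^{-At}$ of order $\nu-k$ is, up to sign, a minor of $e^{At}$ of order $k$. Hence

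$$\det(e^{At})\,\psi_{-t}^*\Omega=\Omega_T+O(e^{-(\gamma-\beta)t}).$$

Letting $t\to\infty$ in (7.2) gives (2.5).

For a submersion with connected fibers, (2.5) says that $q$ is constant on each fiber. Local sections then show that the resulting map $\omega$ is $C^1$. □

## 8. CONCLUSION

The compatibility question of [9] has been answered for regular observers with an arbitrary smooth output map, for analytic systems near an equilibrium in the Poincaré domain. For a given filter, the answer is expressed through the linear algebraic equations (3.1), with finitely many additional Taylor conditions at resonance. For polynomial systems with algebraic coefficients and injection of bounded degree, the lowest stable order can be computed. No efficiency is claimed for this algorithm. A finite test with unrestricted nonlinear injection is not obtained here, and Remark 3 shows that it would also decide the center problem.
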